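# Optimal Leading Terms for Leakage in the Code Equivalence between Secure Network and Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong, Kliewer, Vellambi and Yeoh associated a secure index-coding instance with every secure network-coding instance and translated codes in both directions. We sharpen the direction from index codes to network codes, allowing independent source messages with arbitrary distributions and non-linear, randomised codes. For every $\kappa>1$, an index code with error $\epsilon\le 1/2$ and leakage $\eta$ gives a network code with error at most $\kappa\epsilon$ and leakage at most $\frac{\kappa}{\kappa-1}|\mathcal R|\eta+\epsilon\ell+O_\kappa(H_{\rm b}(\epsilon))$. Here $|\mathcal R|$ is the number of eavesdroppers, and $\ell$ is at most the largest number of bits that one of them taps. The factor $|\mathcal R|$ is necessary for every odd $|\mathcal R|\ge3$, and the coefficient of $\epsilon\ell$ cannot be lowered. The latter holds on one fixed network with uniform messages and one eavesdropper. On this network, at unchanged message sizes and blocklength, perfectly secure index codes with vanishing error guarantee weak security and no better rate of decay of the normalised leakage.

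## I. Introduction

A reduction between two communication problems is most useful when it carries over codes together with their guarantees. Such a reduction from network coding to index coding was found for linear codes by El Rouayheb, Sprintson and Georghiades [1], and for general codes by Effros, El Rouayheb and Langberg [2]. It preserves the probability of decoding error.

Both problems have secure versions. An eavesdropper in a network reads some of the links [3], [4], whereas an eavesdropper in index coding hears the broadcast and holds some messages [5]. Ong et al. extended the reduction to this setting, first for zero error and perfect security [6], and then for error $\epsilon$ and leakage $\eta$ [7, Theorem 2].

In [7], network codes become index codes without loss. The reverse translation assumes uniform messages. For $\epsilon>0$ it gives error $|\mathcal R|\eta+\zeta$, where $\zeta\ge\epsilon$ depends on the distribution of the broadcast. Its leakage bound multiplies $|\mathcal R|\eta+\zeta$ by the total length of all links, messages and keys. For linear codes, [7] deduces that strong security translates to weak security. The journal version [8] also establishes a rate equivalence. We could not consult its full text, so our comparisons of formulas refer to [7]. Our lower bounds apply to every code translation for this instance mapping.

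When block coding and a small loss of rate are allowed, weak security can be upgraded to strong security in wiretap networks [9], [10]. Here we ask what a code equivalence can guarantee, with the message distributions and the blocklength held fixed.

### A. Main Contributions

We keep the instance mapping of [7], in which the messages attached to links are uniform and each vertex has access to its own key.

1. Theorem 1 translates every index code with $\epsilon\le1/2$, for arbitrary independent source messages. The new error bound depends on neither $\eta$ nor the network nor the blocklength, and $\eta$ is no longer multiplied by a length. As $\epsilon\to0$, one obtains vanishing error and leakage at most
$$(1+o(1))|\mathcal R|\eta+\epsilon\ell+o(1).$$
Binary linear codes with uniform inputs and $\epsilon<1/2$ translate without loss.
2. Theorem 2 shows that the factor $|\mathcal R|$ is needed for every odd $|\mathcal R|\ge3$, even at zero error. This corrects Part 2a of [7, Theorem 2].
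3. Theorem 3 shows that the term $\epsilon\ell$ is needed, with coefficient one, on a fixed network with uniform messages. Thus $\epsilon\ell\to0$ is the exact threshold for a general guarantee that strong security is preserved.

### B. Approaches

As in [2], [7], we obtain network codes by fixing the broadcast in the index decoders, and as in [7] we condition on correct decoding. The new observation is that, on this event, the index code has exactly the law of a network code selected by a *uniform* broadcast value. Error and leakage can then be averaged under one distribution.

Most of the work is in Theorem 3. We construct a network in which every reliable code leaks a whole message on a rare event that depends on inputs at two different vertices. The index-coding sender sees both inputs and can withhold the message.

The construction uses several known ideas:

- the Fano and non-Fano configurations, which separate even from odd order [11], [12];
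- recovery of a group from an almost associative operation (see [13] and its references), and self-correction in the manner of [14];
- von Staudt's encoding of equations, as used in [15]–[17].

We prove the versions that we need. To these we add a fixed system of operator equations that bounds the dimension of certain commuting families independently of the blocklength.

## II. Problem Definition and Notation

Logarithms are to base 2, and $H_{\rm b}$ is the binary entropy function. All alphabets are finite.

### A. Secure network coding

An instance $\mathbb N$ has an acyclic directed graph $(\mathcal V,\mathcal E)$, with parallel links allowed. In $n$ network uses, link $e$ carries a string $X_e$ of $n_e=\lfloor c_en\rfloor$ bits. The independent source messages $X_s\in\mathcal X_s$, $s\in\mathcal S$, each have one originating vertex and a set of destinations. Eavesdropper $r\in\mathcal R$ reads the links $\mathcal B_r$ and targets the messages $\mathcal A_r$.

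In a network code, each vertex has an independent private key. It computes its outgoing strings and its estimates from its incoming strings, its own messages and its key, as in the augmented instance of [7]. The *error* is the probability that some estimate is wrong. The *leakage* is $\max_r I(X_{\mathcal A_r};X_{\mathcal B_r})$.

For given message distributions, $\mathbb N$ is *$(\epsilon,\eta,n)$-feasible* if some code for $n$ uses has error at most $\epsilon$ and leakage at most $\eta$. A sequence of codes is *strongly secure* if the leakage tends to zero, and *weakly secure* if the leakage is $o(n)$. Put
$$\ell=\max_{r}\min\Big\{\sum_{s\in\mathcal A_r}\log|\mathcal X_s|,\ \sum_{e\in\mathcal B_r}n_e\Big\}.$$

### B. Secure index coding

A sender holds independent messages and broadcasts a word $\Sigma$, possibly using private randomness. Each receiver applies a deterministic decoder to $\Sigma$ and its side information. The error is again the probability that some estimate is wrong. Each eavesdropper holds some messages and targets others. The leakage is the largest mutual information between an eavesdropper's target and the pair formed by $\Sigma$ and its side information.

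In either problem, the *variational leakage* is obtained by replacing $I(A;B)$ with the total variation distance between $p_{AB}$ and $p_Ap_B$.

## III. Mapping from Secure Network Coding to Secure Index Coding

### A. Network-to-index coding mapping

The instance $\mathbb I$ associated with $\mathbb N$ in [7] is as follows.

- Its messages are the source messages of $\mathbb N$, one key message for each vertex, and a uniform $n_e$-bit message $Y_e$ for each link. We write $\mathbf S$ for the source and key messages together, and $\mathbf Y=(Y_e)_{e\in\mathcal E}$.
- The side information of a vertex consists of its source messages, its key message, and the $Y_e$ of its incoming links.
- For each link $e$, a receiver has the side information of the tail of $e$ and wants $Y_e$. For each destination, a receiver has that vertex's side information and wants the messages it demands.
- Eavesdropper $r$ holds $\mathbf Y_r=(Y_e)_{e\in\mathcal B_r}$ and targets $A_r=X_{\mathcal A_r}$.
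- The broadcast has $\hat n=\sum_e n_e$ bits.

We call $\mathbb I$ *$(\epsilon,\eta,n)$-feasible* if, for some distributions of the key messages, it has a code with error at most $\epsilon$ and leakage at most $\eta$. The source messages have the same distributions in both instances.

### B. Equivalence results

**Theorem 1.** Let the source messages be independent, with arbitrary distributions. Let $\epsilon\in[0,1/2]$, $\eta\ge0$ and $\kappa>1$.

1. If $\mathbb N$ is $(\epsilon,\eta,n)$-feasible, then so is $\mathbb I$.
2. If $\mathbb I$ is $(\epsilon,\eta,n)$-feasible, then $\mathbb N$ is $(\kappa\epsilon,\eta',n)$-feasible, where
$$\eta'=\frac{\kappa}{\kappa-1}\big(|\mathcal R|\eta+H_{\rm b}(\epsilon)\big)+\epsilon\ell+H_{\rm b}(\epsilon).$$
For $\epsilon=0$ one may take $\eta'=|\mathcal R|\eta$.
3. Parts 1 and 2 hold for variational leakage, with $\eta'=\frac{\kappa}{\kappa-1}|\mathcal R|(\eta+2\epsilon)$.
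4. Suppose that all messages of $\mathbb I$ and the sender's randomness are uniform binary vectors, and that the encoder is $\mathbb F_2$-linear. If the index code has error below $1/2$ and leakage at most $\eta$, then $\mathbb N$ has a linear code with zero error and leakage at most $\eta$.

Part 1 is the argument of [7], included because we use it again. The estimate in the introduction is Part 2 with $\kappa=\epsilon^{-1/2}$. Taking $\kappa=2$ and using $\ell\le n\sum_ec_e$ gives the following.

**Corollary 1.** Fix $\mathbb N$, and suppose that $\mathbb I$ is $(\epsilon_n,\eta_n,n)$-feasible along a sequence with $\epsilon_n\to0$. Then $\mathbb N$ has codes with vanishing error for the same messages. They are weakly secure if $\eta_n=o(n)$, and strongly secure if $\eta_n\to0$ and $\epsilon_n\ell\to0$.

The next two theorems show that the leading terms cannot be improved.

**Theorem 2.** For every odd $k\ge3$ and integer $t\ge1$, there is an instance with uniform messages and $k$ eavesdroppers for which $\mathbb I$ is $(0,\frac1k+2^{-t},1)$-feasible, but every network code with $n=1$ and error at most $\delta<1/16$ has leakage at least $1-H_{\rm b}(2\delta)$.

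**Remark 1.** Part 2a of [7, Theorem 2] asserts that $\eta$ is preserved when $\epsilon=0$. Theorem 2 is a counterexample. The proof in [7] selects a broadcast value that may depend on the eavesdropper. The assertion remains valid when $\eta=0$ or $|\mathcal R|=1$.

**Theorem 3.** There are an instance $\mathbb N^\star$, with one eavesdropper and capacities in $\{1,2,3\}$, and a function $\psi$ with $\psi(\delta)\to0$ as $\delta\to0$, that have the following property. For every $m\ge2$ and odd $N\ge3$, with $n=mN$, there are uniform message distributions for which $\ell=n$ and:

1. the associated instance $\mathbb I^\star$ is $\big(\frac1{2^m-1}+2^{-n},\,0,\,n\big)$-feasible;
2. every network code for $n$ uses with error at most $\delta$ has leakage at least $(1-\psi(\delta))\,\dfrac{n}{2^m-1}$.

**Corollary 2.** There is a constant $\delta_0>0$ with the following property. For each of the two statements below, there is a sequence of blocklengths and uniform messages for which $\mathbb I^\star$ has codes with zero leakage and error $\epsilon_n\to0$, and the statement holds.

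1. For a prescribed function $g(n)=o(n)$, every network code with error at most $\delta_0$ leaks more than $g(n)$ bits.
2. For a prescribed $\theta>0$, we have $\epsilon_n\ell\to\theta$, and network codes with vanishing error leak at least $\theta-o(1)$ bits.

*Proof.* Choose $\delta_0$ with $\psi(\delta_0)\le1/2$, and let $m\to\infty$. For the first statement, take $N$ so large that $g(mN)<mN2^{-m-1}$. For the second, take an odd $N$ nearest to $\theta2^m/m$. ∎

We do not claim that the terms $H_{\rm b}(\epsilon)$ or the dependence on $\kappa$ are optimal. Corollary 2 concerns fixed message sizes and does not separate capacity regions.

## IV. Proof of Theorem 1 – Part 1 (the forward direction)

### A. Code construction

Give the key messages the distributions of the keys. Let $\mathsf g_e(\mathbf S)$ be the string that the network code puts on link $e$. The sender broadcasts
$$\Sigma=\big(Y_e+\mathsf g_e(\mathbf S)\big)_{e\in\mathcal E}.\tag{1}$$

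### B. Decoding criteria

A receiver recovers $\mathsf g_e(\mathbf S)$ for every link $e$ entering its vertex, and then simulates that vertex. Link receivers never err. Destination receivers err exactly when the network code does.

### C. Security criteria

For any functions $\mathsf g_e$, the word (1) is uniform and independent of $\mathbf S$. The pair $(\Sigma,\mathbf Y_r)$ is in bijection with $\big(\Sigma,(\mathsf g_e(\mathbf S))_{e\in\mathcal B_r}\big)$. Hence the leakage to $r$ is that of $(\mathsf g_e(\mathbf S))_{e\in\mathcal B_r}$, under either measure. ∎

## V. Proof of Theorem 1 – Parts 2–4 (the backward direction)

### A. Code construction

For each $\sigma\in\{0,1\}^{\hat n}$, let $\mathcal C_\sigma$ be the network code whose encoders and decoders are the index decoders with the broadcast fixed to $\sigma$. Let $\phi_\sigma(\mathbf s)$ be its tuple of link strings on input $\mathbf s$.

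Let $D$ indicate that all index receivers decode correctly, and let $\mathsf P$ be the law of $(\mathbf S,\mathbf Y,\Sigma,D)$ under the index code.

**Lemma 1.** There is a second law $\mathsf Q$ for these variables, with the same marginal for $\mathbf S$, such that:

1. under $\mathsf Q$, $\Sigma$ is uniform and independent of $\mathbf S$, and $\mathbf Y=\phi_\Sigma(\mathbf S)$;
2. under $\mathsf Q$, $D=1$ implies that $\mathcal C_\Sigma$ decodes $\mathbf S$ correctly;
3. $\mathsf P$ and $\mathsf Q$ give the same probability to every outcome with $D=1$.

*Proof.* By induction along a topological order, all link receivers are correct at $(\mathbf s,\mathbf y,\sigma)$ if and only if $\mathbf y=\phi_\sigma(\mathbf s)$. In that case the destination receivers are correct if and only if $\mathcal C_\sigma$ is correct on $\mathbf s$.

If $\mathcal C_\sigma$ is correct on $\mathbf s$, let $\pi_\sigma(\mathbf s)$ be the probability that the sender emits $\sigma$ on input $(\mathbf s,\phi_\sigma(\mathbf s))$. Otherwise let $\pi_\sigma(\mathbf s)=0$. Since $\mathbf Y$ is uniform on $2^{\hat n}$ values,
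$$\mathsf P(\mathbf s,\mathbf y,\sigma,D=1)=p(\mathbf s)\,2^{-\hat n}\,\mathbf 1[\mathbf y=\phi_\sigma(\mathbf s)]\,\pi_\sigma(\mathbf s).$$
Define $\mathsf Q$ by property 1, and set $D=1$ with conditional probability $\pi_\Sigma(\mathbf S)$. ∎

### B. Decoding criteria

Put $\epsilon_\sigma=\mathsf Q(D=0\mid\Sigma=\sigma)$. This bounds the error of $\mathcal C_\sigma$, and its uniform average is at most $\epsilon$.

Let $\mathcal G=\{\sigma:\epsilon_\sigma\le\kappa\epsilon\}$. By Markov's inequality, $\mathcal G$ has density at least $1-1/\kappa$, and density one if $\epsilon=0$. Deleting the largest values cannot raise an average, so the average of $\epsilon_\sigma$ over $\mathcal G$ is also at most $\epsilon$.

### C. Security criteria

Conditional quantities on null events are taken to be zero. The leakage of $\mathcal C_\sigma$ to $r$ is
$$I_{\mathsf Q}(A_r;\mathbf Y_r\mid\sigma)\le H_{\rm b}(\epsilon_\sigma)+\epsilon_\sigma\ell+(1-\epsilon_\sigma)\,I_{\mathsf Q}(A_r;\mathbf Y_r\mid\sigma,D=1).$$
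By property 3, $1-\epsilon_\sigma=2^{\hat n}\mathsf P(\sigma,D=1)$, and the last mutual information may be evaluated under $\mathsf P$. The last term is therefore at most $2^{\hat n}\mathsf P(\sigma)I_{\mathsf P}(A_r;\mathbf Y_r\mid\sigma,D)$. This in turn is at most
$$J_\sigma:=2^{\hat n}\mathsf P(\sigma)\Big(H_{\mathsf P}(D\mid\sigma)+\sum_{r'}I_{\mathsf P}(A_{r'};\mathbf Y_{r'}\mid\sigma)\Big).$$
So $\mathcal C_\sigma$ has leakage at most $J_\sigma+\epsilon_\sigma\ell+H_{\rm b}(\epsilon_\sigma)$.

The uniform average of $J_\sigma$ is
$$H_{\mathsf P}(D\mid\Sigma)+\sum_rI_{\mathsf P}(A_r;\mathbf Y_r\mid\Sigma)\le H_{\rm b}(\epsilon)+|\mathcal R|\eta.$$
Averaging over $\mathcal G$ instead costs a factor of at most $\kappa/(\kappa-1)$, or no factor if $\epsilon=0$. By concavity, $H_{\rm b}(\epsilon_\sigma)$ averages to at most $H_{\rm b}(\epsilon)$ over $\mathcal G$. Hence some $\sigma\in\mathcal G$ satisfies Part 2.

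### D. Variational leakage and linear codes

By Lemma 1, $\mathsf P$ and $\mathsf Q$ are within total variation distance $\epsilon$, and $A_r$ has the same law under both. The variational leakage of $(\Sigma,\mathbf Y_r)$ under $\mathsf Q$ is thus at most $\eta+2\epsilon$. By property 1, it is the uniform average of the variational leakages of the codes $\mathcal C_\sigma$ to $r$. Summing over $r$ and averaging over $\mathcal G$ proves Part 3.

In Part 4, the messages wanted by a receiver are, given its observations, uniform on a coset of a fixed subspace. That subspace is zero, since otherwise the error is at least $1/2$. We may therefore use linear decoders that never err, and then $\mathsf P=\mathsf Q$. Each $\phi_\sigma$ differs from the linear map $\phi_0$ by a constant. So every $\mathcal C_\sigma$ leaks the same amount to $r$, namely $I_{\mathsf P}(A_r;\mathbf Y_r\mid\Sigma)\le\eta$. Take $\mathcal C_0$. ∎

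## VI. Proof of Theorem 2

We start with two facts about links that have no spare capacity.

**Lemma 2.**

1. Let $\Phi,\Phi'$ be maps between two sets of size $q$. If one decoder inverts each of them on at least $(1-\delta)q$ inputs, then $\Phi=\Phi'$ on at least $(1-2\delta)q$ inputs.
2. Let $X$ be uniform on $q$ values and independent of $Z$, and let $Y$ take at most $q$ values. If $X$ can be estimated from $(Y,Z)$ with error at most $\delta$, then $Y$ equals a function of $(X,Z)$ with probability at least $1-2\delta$.

*Proof.* 1) The images of the two success sets share at least $(1-2\delta)q$ points. At a shared point, both preimages equal the decoder's output.

2) We may take the estimator to be deterministic. For fixed $Z$, the number of values of $X$ with several preimages under the estimator is at most the number with none. The latter values always cause an error. So, with probability at least $1-2\delta$, the estimate is correct and $X$ has a unique preimage, which is $Y$. ∎

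### A. Code construction

A source holding two uniform bits $X=(X_1,X_2)$ has a unit link $e_i$ to relay $i$, for each $i\in\mathbb Z_k$. Destination $i$ has unit links from relays $i$ and $i+1$, and demands both bits. Eavesdropper $i$ reads $e_i$ and targets $X_1$. A separate link $e_0'$ of capacity $t$ connects the source and destination of a uniform $t$-bit message $X_3$.

Network code $j$ puts $X_1$ on $e_j$, and alternates $X_2$ and $X_1+X_2$ on the other links of the cycle. The relays forward what they receive. This code has zero error, leaks one bit to eavesdropper $j$, and leaks nothing to the others.

The index sender broadcasts $X_3+Y_{e_0'}$, reads this word modulo $k$ as $j$, and applies (1) to code $j$ on the remaining links. All receivers know $j$, so the error is zero. The leakage to $i$ is $\Pr[j=i]\le\frac1k+2^{-t}$.

### B. Security criteria

Take any network code with error at most $\delta<1/16$. By Lemma 2(2), $(X_{e_i},X_{e_{i+1}})$ equals a function of $X$ with probability at least $1-2\delta$. It thus does so with probability at least $1-8\delta>1/2$ given any value of $X$. This function must be $(f_i,f_{i+1})$, where $f_i(x)$ is the most likely value of $X_{e_i}$ given $X=x$.

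The map $(f_i,f_{i+1})$ is injective, since otherwise destination $i$ errs with probability at least $(1-8\delta)/4>\delta$. So each $f_i$ is balanced. Up to a constant, it is one of $X_1$, $X_2$, $X_1+X_2$, and neighbours use different forms. An odd cycle needs all three forms. Some eavesdropper therefore estimates $X_1$ with error at most $2\delta$, and Fano's inequality finishes the proof. ∎

## VII. Proof of Theorem 3 – Part 1 (the instance and the index code)

The symbols introduced from here on are local to this proof.

### A. Operator equations

Consider the following equations for operators over $\mathbb F_2$:
$$\begin{gathered}R\bar R=S\bar S=T\bar T=T'\bar T'=1,\qquad SR=R^2S,\qquad P=1+E+\bar RER,\\ TT'=T'T,\qquad FR=RF,\quad FP=PF,\quad SF=F^2S\quad(F\in\{T,T'\}).\end{gathered}\tag{2}$$

Let $\mathbb F=\mathbb F_{2^m}$ and $V=\mathbb F^{\mathbb Z_N}$, so that $\dim_{\mathbb F_2}V=n$. For $\lambda,\mu\in\mathbb F^*$, the *intended solution* of (2) is
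$$(Rx)_{i+1}=x_i,\quad (Sx)_{2i}=x_i^2,\quad (Ex)_i=(i\bmod2)\,x_i,\quad T=\lambda,\quad T'=\mu,$$
where $0\le i<N$. As $N$ is odd, $S$ is invertible and $P$ is the projection onto coordinate $N-1$. Thus $P$ has rank $m$ over $\mathbb F_2$.

The following property holds for every solution, in any finite dimension.

**Lemma 3.** Suppose that (2) holds and $\operatorname{rank}P\le m$. Then $T$ and $T'$ have odd order. Moreover, any pairwise commuting operators of odd order that commute with $R$ and $P$ span a space of dimension at most $m$.

*Proof.* Each of $R,T,T'$ is invertible and conjugate to its square, and so has odd order. If $d$ is the order of $R$, the terms containing $E$ cancel in pairs in the sum
$$\sum_{j=0}^{d-1}R^{-j}PR^j=d\cdot1=1.$$
An operator $F$ commuting with $R$ and $P$ therefore satisfies $F=\sum_jR^{-j}(FP)R^j$. So it is determined by its restriction to the invariant subspace $PV$.

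Commuting operators of odd order on $PV$ are simultaneously diagonalisable over the algebraic closure of $\mathbb F_2$. Their span has dimension at most $\dim PV\le m$. ∎

### B. Linear forms

Using auxiliary symbols and the symbols $0$ and $1$, rewrite (2) as a finite list of equations $F_4=F_1F_2+F_3$. We use the following formal *forms* in $b=(b_1,b_2,b_3)\in V^3$:

- the coordinates $b_i$;
- $[F]_{ij}=b_i+Fb_j$, for each symbol $F$ and each $i<j$;
- $L_*=b_1+F_1b_2+F_3b_3$, for each equation.

For a form $L$ with leading coordinate $b_i$, let $\bar L$ be the pair of other coordinates. We list the following *dependencies*, for all forms, symbols and equations:
$$\begin{gathered}L\Rightarrow L,\qquad (b_i,b_j)\Rightarrow[F]_{ij},\qquad([F]_{ij},b_j)\Rightarrow b_i,\\ b_i\Rightarrow[0]_{ij},\qquad([1]_{ij},b_i)\Rightarrow b_j,\end{gathered}\tag{3}$$
$$([F]_{12},[1]_{23})\Rightarrow[F]_{13},\qquad([1]_{12},[F]_{23})\Rightarrow[F]_{13},\tag{4}$$
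$$\begin{gathered}(L_*,b_2,b_3)\Rightarrow b_1,\qquad(L_*,b_3)\Rightarrow[F_1]_{12},\\(L_*,b_2)\Rightarrow[F_3]_{13},\qquad(L_*,[F_2]_{23})\Rightarrow[F_4]_{13}.\end{gathered}\tag{5}$$
In the intended solution, the left side of each dependency determines the right side.

### C. The instance

The uniform messages are $a,b,c\in V^3$, a secret $M\in V$, two *selectors* $\lambda,\mu\in\mathbb F^*$, and two *fillers* $j_1,j_2$ of $n-m$ bits each.

A *signal* consists of an encoding vertex that receives specified inputs, and one link from it to a fan-out vertex. The value of the signal is the string on this link. A *test* $(\text{inputs})\to x$ is a sink that receives the inputs and demands message $x$.

Each input arrives on its own link of capacity 3, from the source of the message or the fan-out vertex of the signal. Every message has its own source vertex, except that $M$ originates at the encoding vertex of $t_2$ below. Write $g_i$ for $g_{b_i}$.

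| Signal | Inputs | Capacity | Intended value |
|---|---|---|---|
| $u$ | $a,b$ | 3 | $a+b$ |
| $v$ | $b,c$ | 3 | $b+c$ |
| $w$ | $u,c$ | 3 | $u+c$ |
| $y$ | $u,v$ | 3 | $u+v$ |
| $g_L$ | $b$ | 1 | $L(b)$ |
| $h_L$ | $u$ | 1 | $L(u)$ |
| $\bar g_L$ | $b$ | 2 | $\bar L(b)$ |
| $f_L$ | $a$ | 2 | $\bar L(a)$ |
| $k_1$ | $\lambda,g_2$ | 1 | $\lambda b_2$ |
| $k_2$ | $\mu,k_1$ | 1 | $\lambda\mu b_2$ |
| $k_3$ | $\lambda,k_2$ | 1 | $\mu b_2$ |
| $\nu$ | $\lambda,\mu,j_1$ | 1 | $(\lambda\mu,j_1)$ |
| $z$ | $b,j_2$ | 1 | $(Pb_2,j_2)$ |
| $t_1$ | $b,\lambda$ | 1 | $b_1+\lambda b_2$ |
| $t_2$ | $b,\mu,M$ | 1 | $b_1+\mu b_2+M$ |

The signals $g_L$ and $h_L$ also receive each selector for which $L$ involves $T,\bar T$ (for $\lambda$) or $T',\bar T'$ (for $\mu$), directly or through an auxiliary symbol. There are two exceptions: the only inputs of $g_{[T]_{12}}$ are $(g_1,k_1)$, and the only inputs of $g_{[T']_{12}}$ are $(g_1,k_3)$.

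The tests are as follows.

- **T1.** $(a,u)\to b$, $(b,u)\to a$, $(c,v)\to b$, $(u,w)\to c$, $(v,w)\to a$, $(a,y)\to c$, $(y,w)\to b$.
- **T2.** $(h_L,f_L,(g_K)_{K\in\mathcal I})\to a$ for each dependency $\mathcal I\Rightarrow L$; $(h_L,a,\bar g_L)\to b$ for each form $L$; and $(g_1,g_2,g_3)\to b$.
- **T3.** $\nu\to j_1$, $z\to j_2$, and $(h_L,f_L,g_1,z)\to a$ for $L=[P]_{12}$.
- **T4.** $(\nu,\lambda)\to\mu$, $(\nu,\mu)\to\lambda$, $(\nu,k_2,g_1,g_3)\to b$, $(\mu,k_3,g_1,g_3)\to b$, $(\nu,k_1,k_3)\to\lambda$.
- **T5.** $(h_L,f_L,t_1)\to a$ for $L=[T]_{12}$, and $(t_2,g_{[T']_{12}})\to M$.

Every test containing some $h_L$ also receives both selectors. The encoding vertices of $t_1$ and $t_2$ demand $b$.

The eavesdropper targets $M$. It reads $t_1$, $t_2$, and the two links that bring selectors to their encoding vertices. The network does not depend on $m$ or $N$, and $\ell=n$.

### D. Decoding and security criteria

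With the intended values, every test succeeds whenever $b_2\ne0$. For example, $L(u)$ and $L(b)$ give $L(a)$, which together with $\bar L(a)$ gives $a$. In the last test of T4, $k_1$ and $k_3$ give $\lambda/\mu$. Together with $\lambda\mu$ this gives $\lambda^2$, and hence $\lambda$.

The index sender applies (1) to this code, but replaces $M$ by $0$ when $\lambda=\mu$. The error is at most $\frac1{2^m-1}+2^{-n}$. By Section IV-C, the leakage is that of
$$\big(\lambda,\ \mu,\ b_1+\lambda b_2,\ b_1+\mu b_2+M\,\mathbf 1[\lambda\ne\mu]\big).$$
When $\lambda\neq\mu$, the two forms in $b$ are independent and uniform. When $\lambda=\mu$, the secret does not appear. So the leakage is zero. ∎

## VIII. Proof of Theorem 3 – Part 2 (the converse)

Fix a network code with error at most $\delta$, and put $\Lambda=2^m-1$.

Here and in the Appendix, $o(1)$ denotes a quantity bounded by a function of $\delta$ alone that tends to zero with $\delta$. *Almost all* means all but an $o(1)$ fraction, or all but $o(1)$ probability. We repeatedly use the following form of Markov's inequality: an event of probability at most $\theta$ has conditional probability at most $\sqrt\theta$, except on conditioning values of total probability at most $\sqrt\theta$. The number of such steps does not depend on $m$ or $N$. We assume that $\delta$ is small, and set $\psi(\delta)=1$ otherwise.

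Steps S.1 and S.2 remove the keys and recover an addition. Step S.3 extracts an exact solution of (2) for almost every selector pair. Steps S.4 and S.5 show that the two selectors range over almost the same set of operators. Step S.6 concludes that $M$ leaks when the two operators coincide.

### S.1: Removing the keys and fillers

The encoding vertex of $t_i$ decodes the $3n$-bit message $b$ from one $3n$-bit link. Its other inputs are independent of $b$ and of that link. By Lemma 2(2), the link carries a fixed function of $b$ with probability at least $1-2\delta$.

Modify the code so that these two links always carry those functions. The codes differ only on an event of probability at most $4\delta$, determined by $b$ and the key at its source. The modified code has error at most $5\delta$.

Let $\zeta$ collect all keys except those at the encoding vertices of $t_1$ and $t_2$. We will prove the following.

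**Proposition 1.** In the modified code, for almost all $\zeta$ there are at least $(1-o(1))\Lambda$ pairs $(\lambda,\mu)$ such that, given $(\zeta,\lambda,\mu)$, the message $M$ can be estimated from $(t_1,t_2)$ with error $o(1)$.

This implies Part 2. Let $\zeta_0$ be the keys at the two selector sources. In the modified code, the law of $(M,t_1,t_2)$ given $(\zeta,\lambda,\mu)$ depends only on $(\zeta_0,\lambda,\mu)$. It is within total variation distance $4\delta$ of the original law given $(\zeta_0,\lambda,\mu)$. So the same estimators work in the original code.

In the original code, $(\zeta_0,\lambda,\mu)$ is independent of $M$, and affects $(t_1,t_2)$ only through the two tapped selector links. The leakage therefore equals $I(M;t_1,t_2\mid\zeta_0,\lambda,\mu)$. Each selector pair has probability $\Lambda^{-2}$, so Fano's inequality gives leakage at least $(1-o(1))n/\Lambda$.

To prove Proposition 1, fix any $\zeta$ with conditional error $o(1)$. Every signal other than $t_1,t_2$ is now a function of its inputs.

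The test $\nu\to j_1$ partitions the $2^n$ values of $\nu$ into $2^{n-m}$ classes. At least $1/11$ of the classes have size at most $1.1\cdot2^m$. Fix a value of $j_1$ that has such a class and conditional error $o(1)$, and then do the same for $j_2$. Whenever the tests succeed, $\nu$ and $z$ now each lie in a fixed set of size at most $1.1\cdot2^m$. These choices do not affect $(M,t_1,t_2)$.

### S.2: Recovering addition

**Lemma 4.** Let $a,b,c$ be independent and uniform on sets of size $q$, a power of two. Let $u(a,b)$, $v(b,c)$, $w(u,c)$ and $y(u,v)$ take values in sets of size $q$. If the tests T1 succeed with probability $1-o(1)$, then the alphabets of $a,b,u$ can be identified with $\Gamma=\mathbb F_2^{\log q}$ so that $u=a+b$ with probability $1-o(1)$.

The proof is in the Appendix. Apply the lemma with $q=2^{3n}$, and redefine $u$ to be exactly $a+b$. The error remains $o(1)$.

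### S.3: Recovering the operators

Call a selector pair $\omega=(\lambda,\mu)$ *good* if its conditional error is $o(1)$. Almost all pairs are good. For good $\omega$ and a form $L$, define
$$d_L(\xi)=\Pr_{u\in\Gamma}[h_L(u+\xi)\ne h_L(u)],\qquad H_L=\{\xi:d_L(\xi)\le1/2\}.$$
The function $d_L$ is subadditive, and it depends only on the selectors that $h_L$ receives.

**Lemma 5.** For good $\omega$, the following hold.

1. $H_L$ is a subspace of codimension at most $n$. On a set $\Gamma_L$ containing almost all of $\Gamma$, we have $g_L(b)=g_L(b')$ if and only if $b+b'\in H_L$.
2. For each test of the form $(h_L,f_L,G)\to a$, the coset $b+H_L$ equals a function of $G$ with probability $1-o(1)$.

*Proof.* In each such test, $(b,G)$ is independent of $a$. Call $(b,G)$ typical if, given it, the test succeeds for almost all $a$. Suppose that $(b,G)$ and $(b',G)$ are typical. Apply Lemma 2(1) to the maps $a\mapsto(h_L(a+b),f_L(a))$ and $a\mapsto(h_L(a+b'),f_L(a))$. It gives
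$$d_L(b+b')=o(1).\tag{6}$$
This proves the second claim once the first is known.

Let $\Gamma_L$ consist of the $b$ for which both $(h_L,f_L,g_L)\to a$ and $(h_L,a,\bar g_L)\to b$ succeed for almost all $a$. For $b,b'\in\Gamma_L$, equal values of $g_L$ give (6). If $b\ne b'$ have equal values of $\bar g_L$, the second test gives $d_L(b+b')=1-o(1)$.

Hence $(g_L,\bar g_L)$ embeds $\Gamma_L$ in a $2^n\times2^{2n}$ array and almost fills it. Delete from $\Gamma_L$ the rows that are at most half full. This removes no more entries than there were empty positions. Any two remaining rows have entries in a common column. By subadditivity, $d_L(b+b')=1-o(1)$ whenever $b,b'$ lie in different rows.

Every $\xi$ is a sum of two elements of $\Gamma_L$, so $d_L(\xi)$ is either $o(1)$ or $1-o(1)$. Subadditivity now shows that $H_L$ is a subspace, and the stated equivalence follows. The set $\Gamma_L$ meets more than half of the cosets, and at most $2^n$ of them. The number of cosets is a power of two, so it is at most $2^n$. ∎

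For each dependency $\mathcal I\Rightarrow L$, Lemma 5 shows that the cosets $b+H_K$, $K\in\mathcal I$, determine $b+H_L$ outside an $o(1)$ fraction of the $b$. Given $\xi\in\bigcap_{K\in\mathcal I}H_K$, choose $b$ so that $b$ and $b+\xi$ both avoid this exceptional set. We obtain the exact inclusion
$$\bigcap_{K\in\mathcal I}H_K\subseteq H_L.\tag{7}$$
The last test of T2 gives $H_{b_1}\cap H_{b_2}\cap H_{b_3}=0$ in the same way.

Thus $\Gamma$ is the product of the three $n$-dimensional quotients $\Gamma/H_{b_i}$. From now on, $b_1,b_2,b_3$ denote these coordinates. We read off the operators from (7).

- By (3) and the codimension bound, $H_{[F]_{ij}}=\{b_i=F_{ij}b_j\}$ for a linear map $F_{ij}$. Also $0_{ij}=0$, and $1_{ij}$ is invertible.
- Use $1_{12}$ and $1_{23}$ to identify the three quotients with one space, again called $V$. Then (4) gives $F_{12}=F_{13}=F_{23}$, which we call $F$.
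- By the first three dependencies in (5), $H_{L_*}=\{b_1=F_1b_2+F_3b_3\}$. The fourth gives $F_4=F_1F_2+F_3$.

So the recovered operators satisfy (2) exactly.

By T3 and Lemma 5(2), $(b_1,Pb_2)$ equals a function of $(g_1,z)$ with probability $1-o(1)$. The first pair is uniform on $2^{n+\operatorname{rank}P}$ values. The second lies in a set of size at most $1.1\cdot2^{n+m}$ with probability $1-o(1)$. Hence $\operatorname{rank}P\le m$.

Recall which selectors each $h_L$ receives. The coordinates, their identification, $R$ and $P$ do not depend on $\omega$. The operator $T=T_\lambda$ depends only on $\lambda$, and $T'=T'_\mu$ only on $\mu$.

Finally, $g_i$ receives no selector, and agrees with a bijective function of $b_i$ for almost all $b$. Relabel its values and redefine it to be exactly $b_i$. Good pairs still have error $o(1)$. The subspaces $H_L$ are unchanged, and Lemma 5 remains valid after shrinking each $\Gamma_L$ by an $o(1)$ fraction.

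### S.4: Comparing two selector pairs

Each $k_i$ is now a function $k_i(\omega,x)$ of the selectors and $x=b_2$. For good $\omega$, call $x$ *regular* if $(b_1,x,b_3)\in\Gamma_{[T]_{12}}\cap\Gamma_{[T']_{12}}$ for almost all $(b_1,b_3)$. Almost all $x$ are regular.

**Lemma 6.** For good pairs $\omega=(\lambda,\mu)$ and $\omega'=(\lambda',\mu')$, there is an affine bijection $\tau$ of $V$, with linear part $T_{\lambda'}^{-1}T_\lambda$, such that:

1. if $x$ is regular for $\omega$, $x'$ is regular for $\omega'$, and $k_1(\omega,x)=k_1(\omega',x')$, then $x'=\tau x$;
2. $k_1(\omega,x)=k_1(\omega',\tau x)$ for almost all $x$.

The same holds for $k_3$, with a map whose linear part is $(T'_{\mu'})^{-1}T'_\mu$.

*Proof.* Let $(x,x')$ and $(\tilde x,\tilde x')$ both satisfy the hypothesis of claim 1. Choose $(b_1,b_3)$ uniformly, and put $\tilde b_1=b_1+T_\lambda(x+\tilde x)$. With positive probability, $(b_1,x,b_3)$ and $(\tilde b_1,\tilde x,b_3)$ lie in the set $\Gamma_{[T]_{12}}$ for $\omega$, while $(b_1,x',b_3)$ and $(\tilde b_1,\tilde x',b_3)$ lie in that set for $\omega'$.

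By Lemma 5(1), the first two points give the same value of $g_{[T]_{12}}$. This signal is a function of $(b_1,k_1)$ alone, so the last two points also give the same value. Therefore
$$T_{\lambda'}(x'+\tilde x')=b_1+\tilde b_1=T_\lambda(x+\tilde x),$$
which proves claim 1.

Taking $\omega'=\omega$ and $\tilde x'=\tilde x$ shows that $k_1(\omega,\cdot)$ is injective on regular points. Since $k_1$ has only $2^n$ values, its images for $\omega$ and $\omega'$ almost coincide. This proves claim 2. For $k_3$, use $g_{[T']_{12}}$. ∎

### S.5: The two families of operators almost coincide

Arrange the good pairs in an array with rows $\lambda$, columns $\mu$ and symbols $\nu$. Keep only the rows and columns in which almost all pairs are good. Almost all are kept, and each remains almost full.

By T3 and the first two tests of T4, symbols are distinct within each row and each column. Their total number is at most $1.1\cdot2^m<1.5\Lambda$. Any two rows, or any two columns, therefore share at least $(1/2-o(1))\Lambda$ symbols. It follows that, given either two rows $\lambda,\lambda'$ or two columns $\mu,\mu'$, we can choose the other two indices so that
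$$\omega=(\lambda,\mu),\quad\omega'=(\lambda',\mu'),\quad\omega''=(\lambda,\mu')\ \text{ are good, and }\ \nu(\omega)=\nu(\omega').$$

Fix such a triple. Let $\tau$ be the map of Lemma 6 for $k_1$ and the ordered pair $(\omega',\omega'')$. Its linear part is $T_\lambda^{-1}T_{\lambda'}$. For almost all $x$,
$$k_2(\omega,x)=k_2(\omega',x)=k_2(\omega'',\tau x).$$
The first equality is Lemma 2(1) for the test $(\nu,k_2,g_1,g_3)\to b$. The second holds because $k_2$ is a function of $(\mu,k_1)$.

Since $k_3$ is a function of $(\lambda,k_2)$, we obtain, for almost all $x$,
$$k_3(\omega,x)=k_3(\omega'',\tau x)=k_3(\omega',\tau x).\tag{8}$$
The last equality is Lemma 2(1) for the test $(\mu,k_3,g_1,g_3)\to b$.

Now apply Lemma 6(1) to $k_3$. Two affine maps that agree on more than half of $V$ are equal, so
$$T_\lambda^{-1}T_{\lambda'}=(T'_{\mu'})^{-1}T'_\mu.\tag{9}$$

*Both families are injective.* Suppose that $T_\lambda=T_{\lambda'}$. Then $\tau$ is a translation, so $\tau^2$ is the identity. As $k_1$ does not depend on $\mu$, we get $k_1(\omega,x)=k_1(\omega',\tau x)$ for almost all $x$. Together with (8), this shows that the test $(\nu,k_1,k_3)\to\lambda$ has the same input at $(\omega,x)$ and $(\omega',\tau x)$ for almost all $x$. For some such $x$ it succeeds at both points, so $\lambda=\lambda'$.

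If $T'_\mu=T'_{\mu'}$, then (9) gives $T_\lambda=T_{\lambda'}$, and hence $\lambda=\lambda'$. Symbols in a row are distinct, so $\mu=\mu'$.

*The operators $T_\lambda$ commute with one another.* Since $\omega$ and $\omega''$ are good, (2) shows that $T_\lambda$ commutes with $T'_\mu$ and $T'_{\mu'}$. By (9), it commutes with $T_{\lambda'}$.

Let $\mathcal K$ be the span of the $T_\lambda$ over the kept rows. By Lemma 3, $\dim\mathcal K\le m$. For a kept column $\mu$, the kept rows with $(\lambda,\mu)$ good supply more than $\Lambda/2>2^{m-1}-1$ distinct nonzero elements of $\mathcal K$. These elements therefore span $\mathcal K$, and $\dim\mathcal K=m$. They all commute with $T'_\mu$. Applying Lemma 3 after adjoining $T'_\mu$ shows that $T'_\mu\in\mathcal K$.

Both families thus inject almost all selector values into $\mathcal K\setminus\{0\}$, a set of size $\Lambda$. Hence at least $(1-o(1))\Lambda$ pairs of a kept row and a kept column satisfy
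$$T_\lambda=T'_\mu.\tag{10}$$

### S.6: Security criteria

Fix a pair satisfying (10). It need not be good, so choose good pairs $(\lambda,\mu^*)$ and $(\lambda^*,\mu)$.

The law of $(b,t_1)$ depends on the selectors only through $\lambda$. Apply Lemma 5(2) to the first test of T5 at $(\lambda,\mu^*)$. It shows that $b_1+T_\lambda b_2$ can be estimated from $t_1$ with error $o(1)$.

The law of $(b,M,t_2)$ depends on the selectors only through $\mu$. Apply Lemma 5(1) and the second test of T5 at $(\lambda^*,\mu)$. They show that $M$ can be estimated from $(t_2,\,b_1+T'_\mu b_2)$ with error $o(1)$.

By (10), the two estimators can be composed. This proves Proposition 1, and with it Theorem 3. ∎

## References

[1] S. El Rouayheb, A. Sprintson and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[2] M. Effros, S. El Rouayheb and M. Langberg, "An equivalence between network coding and index coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

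[3] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] T. Chan and A. Grant, "Capacity bounds for secure network coding," *Australian Communications Theory Workshop*, 2008.

[5] S. H. Dau, V. Skachek and Y. M. Chee, "On the security of index coding with side information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] L. Ong, B. N. Vellambi, J. Kliewer and P. L. Yeoh, "An equivalence between secure network and index coding," arXiv:1702.04803.

[7] L. Ong, J. Kliewer, B. N. Vellambi and P. L. Yeoh, "A code equivalence between secure network and index coding," arXiv:1804.09888.

[8] L. Ong, B. N. Vellambi, J. Kliewer and P. L. Yeoh, "A code and rate equivalence between secure network and index coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, 2021.

[9] S. Jalali and T. Ho, "On capacity region of wiretap networks," arXiv:1212.3859.

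[10] M. M. Mojahedian, A. Gohari and M. R. Aref, "On the equivalency of reliability and security metrics for wireline networks," arXiv:1609.04586.

[11] F. Matúš, "Matroid representations by partitions," *Discrete Math.*, vol. 203, 1999.

[12] R. Dougherty, C. Freiling and K. Zeger, "Unachievability of network coding capacity," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] W. T. Gowers and J. Long, "Partial associativity and rough approximate groups," arXiv:1904.08732.

[14] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[15] L. Kühne, R. Pendavingh and G. Yashfe, "Von Staudt constructions for skew-linear and multilinear matroids," arXiv:2012.07361.

[16] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

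[17] T. Boege and G. Yashfe, "Recognition of algebraic matroids is undecidable," arXiv:2607.14907.

## Appendix: Proof of Lemma 4

Apply Lemma 2(2) to the tests $(v,w)\to a$ and $(a,y)\to c$. We obtain functions $w^*,y^*$ and a set $\Omega$, containing almost all triples $(a,b,c)$, on which all tests T1 succeed and
$$w=w^*(a,v),\qquad y=y^*(a,c).$$

Call $(a,b)$ a *cell*, with *symbol* $u(a,b)$, if $(a,b,c)\in\Omega$ for almost all $c$. Symbols are distinct within each row and each column. Delete the $o(q)$ rows and columns that are not almost full of cells. Any two remaining rows, or columns, share almost all symbols.

### A. Constructing a group

Identify all alphabets with a set of size $q$. Give its permutations the normalised Hamming distance, which is invariant under multiplication on either side. Write $\approx$ for distance $o(1)$.

For a cell, the map $c\mapsto w(u,c)$ has almost full image, by the test $(u,w)\to c$. It agrees almost everywhere with $c\mapsto w^*(a,v(b,c))$. So $w^*(a,\cdot)$, $v(b,\cdot)$ and $w(u,\cdot)$ all have almost full image. Choose permutations $\alpha_a,\beta_b,\gamma_u$ that agree with them almost everywhere. On every cell,
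$$\alpha_a\beta_b\approx\gamma_u.\tag{11}$$
By the test $(c,v)\to b$, the permutations $\beta_b$ of distinct columns are at distance $1-o(1)$.

Let $\mathcal G$ be the set of all $\alpha_{a'}^{-1}\alpha_a$. If cells $(a,b)$ and $(a',b')$ have the same symbol, (11) gives $\alpha_{a'}^{-1}\alpha_a\approx\beta_{b'}\beta_b^{-1}$. Since rows share almost all symbols, as do columns, we have:

1. for each $g\in\mathcal G$, there is an injection $b\mapsto b'$, defined on almost all columns, with $g\beta_b\approx\beta_{b'}$;
2. each $\beta_{b'}\beta_b^{-1}$ is within $o(1)$ of a member of $\mathcal G$.

Applying property 1 at a common column shows that two members of $\mathcal G$ are at distance $o(1)$ or $1-o(1)$. Closeness is therefore an equivalence relation on $\mathcal G$. Applying property 1 twice and then property 2 shows that a product of two members is within $o(1)$ of a member.

The gap between $o(1)$ and $1-o(1)$ makes this product well defined and associative on classes. The set $\mathcal G$ contains the identity and is closed under inverses, so the classes form a group $\Gamma$. Each class accounts for $(1-o(1))q$ pairs $(b,b')$ in property 1, and different classes have disjoint sets of pairs. Hence $|\Gamma|\le(1+o(1))q$.

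### B. Labelling the alphabets

Fix a row $a_0$ and a column $b_0$. Label $a$ by the class of $\alpha_{a_0}^{-1}\alpha_a$, and $b$ by the class close to $\beta_b\beta_{b_0}^{-1}$. By (11), the product of the labels of a cell depends only on its symbol.

Column labels are distinct. Row labels are also distinct, because two different rows share a symbol in different columns. In particular, $|\Gamma|=(1+o(1))q$.

Discard the cells whose symbol occurs in at most $q/2$ cells. There are $q$ possible symbols, each occurring at most $q$ times. So the number discarded is at most the number of positions that were not cells, which is $o(q^2)$. A group element is the product in at most $q$ cells, so the remaining symbols correspond to distinct products. Identifying rows, columns and symbols with their labels, we have $u=ab$ on cells that cover almost all of $\Gamma^2$.

### C. The group has exponent two

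Fix $\xi\in\Gamma$. For $a,b\in\Gamma$, put $a'=a\xi$, $b'=\xi^{-1}b$ and $b''=\xi^{-2}b$. If $a,b$ are uniform, each of
$$(a,b),\quad(a',b'),\quad(a,b'),\quad(a',b'')$$
is uniform on $\Gamma^2$. So we can choose $a,b$ such that all four are cells. The first two have the same symbol, and so do the last two.

Take $c$ uniform and $c'=\beta_{b'}^{-1}\beta_bc$. With positive probability, $v(b,c)=v(b',c')$ and the four triples
$$(a,b,c),\quad(a',b',c'),\quad(a,b',c'),\quad(a',b'',c')$$
all lie in $\Omega$.

The first and second triples share $(u,v)$, and the second and fourth share $(a',c')$. So the first and fourth have the same $y$. The first and third share $(a,v)$, and the third and fourth share $(u,c')$. So the first and fourth have the same $w$. The test $(y,w)\to b$ now gives $b=b''$, that is, $\xi^2=1$.

Thus $\Gamma$ is a vector space over $\mathbb F_2$. Its size and $q$ are powers of two with ratio $1+o(1)$, so they are equal. Extending the three labellings to bijections proves the lemma. ∎
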